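# Approaching the Rate-Distortion Function by Natural Type Selection with Markov Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural type selection (NTS) adapts a random codebook to an unknown source by refitting the codebook distribution to the codewords that matched. Elshafiy and Rose introduced a version with Markov codebooks of order $M$, and concluded that for Markov sources it finds the best codebook of that order from every positive initialization. This paper measures the algorithm against the rate-distortion function $R(d)$ itself, for finite alphabets and in the limit of long words. We first show that the earlier conclusion needs correction. For a fair coin at a suitable Hamming distortion, every large order has a positive fixed point whose rate exceeds $R(d)$ by the same constant. We then show that if the positive initial chain does not depend on $M$, the unmodified algorithm comes within $O(1/\log\log M)$ of $R(d)$ for every irreducible aperiodic Markov or hidden Markov source. Finally, we let the codebook chain restart at random. From every positive initialization, this variant comes within $O(\log M/M)$ of $R(d)$ for the same sources after $2M$ iterations, and within $o(1)$ for every stationary totally ergodic source. Both guarantees hold at all distortion levels above the minimum.

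## 1 Introduction

The Lempel–Ziv algorithms [1] build a good lossless codebook out of strings of the source. In lossy coding the best codebook distribution generally differs from the source distribution, so it has to be learned in another way. Zamir and Rose [2] observed that the first codeword to meet the distortion constraint has a better type than the distribution that generated it. Repeated refitting, which they called natural type selection, simulates the Blahut algorithm and attains $R(d)$ for memoryless sources. Parametric and maximum likelihood (ML) versions followed [3, 4].

There are two extensions to sources with memory. Vector NTS [5] treats $k$ consecutive letters as one symbol. It converges to the $k$th-order rate-distortion function, so for Markov sources it can lose a rate of order $1/k$ at the vector boundaries. Markov NTS, due to Elshafiy and Rose [6], removes the boundaries by drawing codewords from a Markov chain of order $M$. The main conclusion of [6] is that, for a Markov source and any positive initial chain, the iteration attains the least coding rate available at that order. No bound on the distance to $R(d)$ is given.

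The difficulty is that Markov laws of a given order do not form a convex family (see [7] on such families). The iteration is an expectation-maximization (EM) algorithm [8] of Baum–Welch type, and guarantees such as [9] require a start near the optimum. Jalali, Montanari and Weissman [10] study a deterministic analogue and prove that its cost does not increase. Universal codes that attain $R(d)$ by other means are well known, and are reviewed in [10]. The question here is whether selection finds a good Markov codebook.

We prove three results, for finite alphabets and in the long-word limit also used in [6].

- Positivity of the initial chain is not enough, even for a fair coin and arbitrarily large $M$ (Theorem 1).
- From any fixed positive chain, such as the uniform one, the algorithm of [6] approaches $R(d)$ as the order grows. This holds for all irreducible aperiodic Markov and hidden Markov sources (Theorem 2).
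- With random restarts, every positive initialization works for every stationary totally ergodic source, with an explicit bound after finitely many iterations (Theorem 3).

Section 2 fixes notation. Section 3 identifies the Markov NTS recursion and its limitation. Section 4 presents the convergence theorems and the proposed algorithm. Section 5 gives an example in which that algorithm, suitably initialized, improves on vector NTS by any power of $M$. Section 6 concludes, and the proofs are in the appendices.

## 2 Background on Random Coding

The alphabets $\mathcal X,\mathcal Y$ are finite, logarithms are natural, and the source $P$ is stationary and ergodic. It is *totally ergodic* if it stays ergodic when read in blocks of any fixed length. A *primitive hidden Markov source* is a letterwise function of a stationary, irreducible, aperiodic finite Markov chain. Such sources are totally ergodic, and they include the irreducible aperiodic Markov sources of every order.

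A distortion measure $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ extends to words by summation. Words $x,y$ of length $L$ *$d$-match* if $\rho(x,y)\le Ld$. Throughout,
$$d>d_{\min}:=\mathbb E\min_y\rho(X_1,y).$$
Let $R_k(d)$ be the minimum of $I(X_1^k;Y_1^k)/k$ subject to $\mathbb E\rho\le kd$, so that $R(d)=\lim_kR_k(d)$. Put
$$\mathcal E_k=\max_{0<t<k}I(X_1^t;X_{t+1}^k),\qquad \mathcal E=\sup_k\mathcal E_k .$$
Since $H(X_1^k)/k$ converges to the entropy rate $\bar H$, we always have $\mathcal E_k=o(k)$. For a hidden Markov source, $\mathcal E$ is at most the logarithm of the number of states. The bound of Wyner and Ziv [11] gives
$$R_k(d)-R(d)\le H(X_1^k)/k-\bar H\le \mathcal E/k. \tag{1}$$

For a codeword law $Q$, a slope $\lambda\ge0$ and words of length $L$, define
$$Z(x)=\sum_yQ(y)e^{-\lambda\rho(x,y)},\qquad J_L(x,y)=\frac{P(x)Q(y)e^{-\lambda\rho(x,y)}}{Z(x)}.$$
Every joint law $V$ with source marginal $P$ satisfies
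$$0\le\mathcal D(V\|J_L)=\mathcal D(V\|P\times Q)+\lambda\mathbb E_V\rho+\mathbb E\log Z(X), \tag{2}$$
where $\mathcal D$ is relative entropy.

A *positive chain of order $M$* is a stationary Markov law $Q$ whose transition probabilities $q(a|u)$, $u\in\mathcal Y^M$, are all positive. For such a chain, set
$$\Lambda(\lambda)=\lim_{L\to\infty}\frac1L\mathbb E\log Z(X_1^L),\qquad \mathsf R(Q)=\max_{\lambda\ge0}\{-\lambda d-\Lambda(\lambda)\}. \tag{3}$$
A codeword drawn from $Q$ matches the source word with probability $e^{-L\mathsf R(Q)+o(L)}$ (see [12, 13] and Lemma 1). Thus $\mathsf R(Q)$ is the rate needed to send the index of the first match.

## 3 Natural Type Selection with Markov Codebooks

One iteration of the algorithm of [6] draws a codebook from the current chain and finds the first $d$-match for each of $K$ source words of length $L$. The new transition probabilities are the normalized transition counts of the $K$ matches. The next lemma identifies this step as $L\to\infty$.

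**Lemma 1.** *Let $Q$ be a positive chain of order $M\ge0$. The limit and the maximum in (3) exist. Form $J_L$ with a maximizing $\lambda$.*

*(a) Almost surely, $-L^{-1}\log Q\{y:\rho(X_1^L,y)\le Ld\}\to\mathsf R(Q)$. Moreover, $L^{-1}\mathcal D(J_L\|P\times Q)\to\mathsf R(Q)$ and $\lim L^{-1}\mathbb E_{J_L}\rho\le d$.*

*(b) The limits*
$$\mu(v)=\lim_{t,\,L-t\to\infty}J_L\big(Y_{t+1}^{t+|v|}=v\big)$$
*exist and define a stationary law that is positive on all words. The frequencies of $(M+1)$-letter words in the first $d$-match converge in probability to $\mu$. This remains true if the codebook parameters only converge in probability to those of $Q$.*

*(c) The chain $Q^+$ with $q^+(a|u)=\mu(ua)/\mu(u)$ satisfies $\mathsf R(Q^+)\le\mathsf R(Q)$.*

The proof is in Appendix A and uses standard methods. For $M=0$, part (b) is the favorite type theorem [2, 14]. Part (c) is the monotonicity of EM.

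By induction, for fixed $K$ and $n$, the $n$th iterate of the algorithm converges in probability to the chain $Q_n$ given by
$$Q_{n+1}=Q_n^+ . \tag{4}$$
We use (4) in place of the sub-stream formula of [6, Theorem 1]. That formula assumes that a source letter keeps its usual conditional law when the preceding code letters are also given. In a matching codeword, those letters generally carry information about later source letters.

**Theorem 1.** *Let the source be i.i.d. uniform binary, with Hamming distortion. There are $d\in(0,\frac12)$ and $\varepsilon_0>0$ such that, for every sufficiently large $M$, some positive chain $Q$ of order $M$ satisfies*
$$Q^+=Q,\qquad \mathsf R(Q)=R(d)+\varepsilon_0 .$$

This source is Markov of every order, and the uniform chain attains $R(d)$. Hence the optimality asserted in [6, Theorem 2] fails as a statement about the coding rate. We do not claim that these fixed points are attracting.

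The proof, in Appendix B, finds a two-parameter family that (4) preserves and on which $\mathsf R$ has an interior local maximum. Interleaving then carries this fixed point to all large orders.

## 4 Convergence Results and the Proposed Algorithm

The bad initializations in Theorem 1 depend on $M$. The next theorem shows that this dependence is necessary.

**Theorem 2.** *Let $P$ be a primitive hidden Markov source and $d>d_{\min}$. Fix a positive chain $Q_0$ of any order, with smallest transition probability $q_{\min}$. There are $c>0$ and $M_1$, depending only on $P,\rho,d,Q_0$, such that for every $M\ge M_1$ the order-$M$ recursion (4) started at $Q_0$ satisfies*
$$0\le \mathsf R(Q_n)-R(d)\le\frac{1+\log(1/q_{\min})}{\min\{n,\ c\log\log M\}}\qquad(n\ge1).$$
*In particular, $\lim_{M\to\infty}\lim_{n\to\infty}\mathsf R(Q_n)=R(d)$.*

Each iteration is a Blahut step on whole processes, followed by a truncation of the memory to $M$ letters. We bound how fast the range of dependence can grow, and deduce that the truncation is negligible for $c\log\log M$ iterations. During that time the telescoping argument for the Blahut algorithm [15, 16] applies. Afterwards the rate cannot increase. The details are in Appendix C.

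To obtain a faster bound that is uniform over initializations, we let the chain restart. Fix $M\ge1$ and $m\ge2$, and put $\ell=mM$. A codeword consists of independent *segments* of $\ell$ letters. A segment has blocks $U_1,\dots,U_m\in\mathcal Y^M$ and flags $\sigma_1,\dots,\sigma_m$, generated from parameters $(q,\nu,\beta)$ as follows.

- We set $\sigma_1=1$. Each other flag equals $1$ independently with probability $\beta$, and $0$ otherwise.
- If $\sigma_j=1$, the chain restarts: $U_j$ is drawn from the law $\nu$ on $\mathcal Y^M$.
- If $\sigma_j=0$, then $U_j$ continues from $U_{j-1}$ by the order-$M$ transition rule $q$.

There are $|\mathcal Y|^{M+1}$ free parameters, whatever the value of $m$. They are *positive* if $q,\nu>0$ and $0<\beta<1$. The encoder and decoder generate the codebook from a common seed, so both know the flags of the selected codeword.

> **Algorithm 1: Markov NTS with restarts.** Start from positive $(q_0,\nu_0,\beta_0)$. For $n=1,2,\dots$:
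>
> 1. Draw a codebook from $(q_{n-1},\nu_{n-1},\beta_{n-1})$, and find the first $d$-match for each of $K$ source words.
> 2. From the matches compute the ML estimates: $\hat q$ from the transitions that generated unflagged blocks, $\hat\nu$ as the empirical law of flagged blocks, and $\hat\beta$ as the mean of $\sigma_2,\dots,\sigma_m$. Also compute the empirical law $\bar\nu$ of all blocks.
> 3. With $\gamma_n=1/(8mn^2)$, set
> $$q_n=\hat q,\qquad \nu_n=(1-\gamma_n)\hat\nu+\tfrac{\gamma_n}2\big(\bar\nu+|\mathcal Y|^{-M}\big),\qquad \beta_n=(1-\gamma_n)\hat\beta+\gamma_n .$$

This codebook is memoryless over the alphabet of segments with their flags. If the source is ergodic in blocks of length $\ell$, Lemma 1 with order zero shows that each iterate has a deterministic limit as $L\to\infty$. Let $\mathsf R_n$ be the coding rate, per source letter, of the $n$th limit.

**Theorem 3.** *Let $P$ be stationary and ergodic in blocks of length $\ell=mM$, and let $d>d_{\min}$. For every positive initialization of Algorithm 1:*

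*(i) $\mathsf R_{n'}\le \mathsf R_n+1/\ell$ whenever $n'\ge n\ge0$.*

*(ii) For every $n\ge\ell$,*
$$\mathsf R_n\le R_M(d)+\frac{\mathcal E_\ell+11\log\ell+2\log|\mathcal Y|+15}{M}.$$

Take $m=2$. For every totally ergodic source, the bound in (ii) then tends to $R(d)$ as $M\to\infty$. If also $\mathcal E<\infty$, as for primitive hidden Markov sources, (1) gives
$$\mathsf R_n-R(d)\le\frac{2\mathcal E+11\log(2M)+2\log|\mathcal Y|+15}{M}\qquad(n\ge2M).$$
This bound depends neither on the initialization nor on $\rho$ and $d$.

The proof replaces one block of a matching segment by the output of an optimal test channel, with a restart on each side. The chain may carry much information across the cuts. However, the term $\bar\nu$ ensures that a cut costs, on average, only the information carried by the *source*, as in [11], plus logarithmic terms. So while the rate is too high, either it falls or the optimal blocks gain weight in $\nu$. Neither can continue for long. The details are in Appendix D.

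## 5 Toy Example

Consider the symmetric Markov source on $\{\pm1\}$ with flip probability $p\in(0,\frac12)$ and Hamming distortion, in Gray's range [17]
$$0<d<\tfrac12\Big(1-\sqrt{1-p^2/(1-p)^2}\Big).$$
In this range the source is the output of a binary symmetric channel with crossover $d$, driven by a stationary law $Q^*$. The marginals of $Q^*$ are the unique optimal reproduction laws, and
$$R_k(d)=R(d)+\frac{\log2-h_2(p)}k ,$$
where $h_2$ is the binary entropy (see also [18]). So vector NTS with $k=M+1$, which has essentially as many parameters as Algorithm 1, has excess rate of order exactly $1/M$.

Put $\theta=1-2d$, $r=1-2p$ and $\xi=r(\theta^{-2}-1)$. Inverting the channel gives $Q^*(y)=\mathbb E\prod_t\frac12(1+X_ty_t/\theta)$. The forward recursion for this product is
$$Q^*(y_t|y_1^{t-1})=\frac{1+b_ty_t}2,\qquad b_1=0,\qquad b_{t+1}=y_t\Big(r+\frac{\xi}{1+y_tb_t}\Big).$$
Gray's condition is equivalent to $(1-r)^2>4\xi$. Let $u$ be the larger root of $u^2-(1-r)u+\xi=0$. The recursion preserves the interval $|b|\le1-u$ and contracts it by the factor $\tau=\xi/u^2<1$. Truncating the past to $M$ letters therefore changes each conditional log-probability by at most $\tau^M/u$.

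Now run vector NTS with $k=M+1$. Let $\nu_0$ be the resulting law of the first $M$ letters, let $q_0$ be the conditional law of the last letter, and set $\beta_0=1/m$. This rule does not use the source parameters. By [5], the vector iterates converge to the $(M+1)$-letter marginal of $Q^*$.

At that limit, apply (2) to the optimal $\ell$-letter test channel with $\sigma_2=\dots=\sigma_m=0$. Since $-(m-1)\log(1-1/m)\le1$, we get
$$\ell\,\mathsf R_0\le \ell R(d)+\log2+\ell\tau^M/u+1 .$$
By continuity and Theorem 3(i), sufficiently many initial vector iterations give
$$\mathsf R_n-R(d)\le 3/\ell+\tau^M/u\qquad\text{for all }n.$$

With $m=M^s$ for any fixed positive integer $s$, the excess rate is $O(M^{-s-1})$. The gain comes from the initial Markov extension, and part (i) of Theorem 3 preserves it. Part (ii) covers the cases where that extension is poor. The same procedure stays within $O(\log M/M)$ of $R(d)$, after $\ell$ iterations, for every primitive hidden Markov source and every $d>d_{\min}$.

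## 6 Conclusion

Markov NTS can remain at a positive suboptimal chain at every large order. For primitive hidden Markov sources it nevertheless approaches $R(d)$, as the order grows, from any fixed positive initialization. With restarts it does so for every totally ergodic source, uniformly over positive initializations.

All these results take $L\to\infty$ first, and they do not reduce the cost of the codebook search. We do not know whether the order $1/\log\log M$ is sharp. The worst-case bound of Theorem 3 is weaker than (1) by a logarithmic factor, and we have proved a strict gain over vector NTS only in the setting of Section 5.

## Appendix A - Proof of Lemma 1: The Long-Word Limit

For a positive matrix $T$, let $\Delta(T)=\max\log\frac{T_{ik}T_{jl}}{T_{il}T_{jk}}$. Birkhoff's contraction theorem [19] gives
$$\Delta(TT')\le\Delta(T)\tanh(\Delta(T')/4).\tag{5}$$
Also, for nonzero nonnegative vectors $\alpha,\alpha',\zeta,\zeta'$, the ratio $\frac{(\alpha T\zeta)(\alpha'T\zeta')}{(\alpha T\zeta')(\alpha'T\zeta)}$ lies between $e^{-\Delta(T)}$ and $e^{\Delta(T)}$.

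For $\phi:\mathcal Y^{M+1}\to\mathbb R$, put
$$\Lambda_L(\lambda,\phi;x)=\frac1L\log\mathbb E_Q\exp\Big\{-\lambda\rho(x,Y)+\sum_t\phi(Y_t^{t+M})\Big\}.$$
The expectation is computed by a product of transfer matrices indexed by $\mathcal Y^M$. Any $M+1$ consecutive matrices have a product whose entries are bounded above and away from zero. Here and below, bounds are uniform in $x$ and $L$, and locally uniform in $(Q,\lambda,\phi)$.

By (5), the tilted law of a window of $Y$ given $x$ depends exponentially little on distant source letters, distant code letters and distant endpoints. This has three consequences.

1. Since the source is stationary, $\mu$ exists and is stationary. It is positive because the tilted conditional probabilities are bounded below.
2. Every derivative of $\Lambda_L$ of fixed order is bounded. Indeed, such a derivative is $L^{-1}$ times a sum of joint cumulants of local functions. Each cumulant is exponentially small in the largest gap between its positions, since it would vanish if the two sides of that gap were independent.
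3. $L\Lambda_L$ is additive under concatenation, up to a bounded error. By the subadditive ergodic theorem, $\Lambda_L$ converges almost surely and in mean to a constant $\Lambda(\lambda,\phi)$. By item 2, the convergence holds simultaneously for all $(\lambda,\phi)$, together with first derivatives, and the limit is $C^1$.

In particular, $\nabla_\phi\Lambda(\lambda,0)$ is the $(M+1)$-letter marginal of $\mu$. Under the tilted law, the distortion per letter concentrates at $\delta(\lambda)=-\Lambda'(\lambda)$.

**(a)** We have $\Lambda(\lambda)\ge-\lambda d_{\min}+\log\min q$, so the maximum in (3) is attained. At a maximizer, $\delta(\lambda)\le d$ and $\lambda\delta(\lambda)=\lambda d$. The claims about $J_L$ now follow from (2) with $V=J_L$.

Chernoff's inequality bounds the matching probability above by $e^{-L\mathsf R(Q)+o(L)}$. For the lower bound, take $d'\in(d_{\min},d)$ and a maximizer $\lambda'$ for $d'$. The law tilted by $\lambda'$ concentrates on words of distortion $L\delta(\lambda')+o(L)$, and these are $d$-matches. Undoing the tilt bounds the matching probability below by $\exp\{L(\Lambda(\lambda')+\lambda'd')-o(L)\}$. Now let $d'\uparrow d$. The maximum in (3) is finite and convex in $d$, hence continuous.

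**(b)** The first match has law $Q$ conditioned on matching. Fix $v\in\mathcal Y^{M+1}$ and $\epsilon,s>0$. The $Q$-probability of a match in which $v$ has frequency above $\mu(v)+\epsilon$ is at most
$$\exp\{L(\lambda d+\Lambda(\lambda,s\mathbf 1_v)-s\mu(v)-s\epsilon)+o(L)\}.$$
For small $s$ this is exponentially smaller than the matching probability. Deviations below $\mu(v)$ are treated in the same way. Changing the parameters by $o(1)$ changes all word probabilities by factors $e^{o(L)}$, which does not affect the conclusion.

**(c)** We have
$$\mathcal D(J_L\|P\times Q^+)-\mathcal D(J_L\|P\times Q)=L\sum_{u,a}\mu(ua)\log\frac{q(a|u)}{q^+(a|u)}+o(L)\le o(L).$$
Apply (2) to $Q^+$, with an arbitrary slope and with $V$ equal to the present $J_L$. Together with (a), this gives $\mathsf R(Q^+)\le\mathsf R(Q)$. ∎

## Appendix B - Proof of Theorem 1: Suboptimal Fixed Points

Write the alphabets as $\{\pm1\}$.

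**Step 1: the rate near $d=\frac12$.** Let $S(Q)=\sum_{t\ge1}(\mathbb E_QY_0Y_t)^2$ and $\theta_0=1-2d$. We claim that, uniformly on compact families of positive chains of a fixed order with $\mathbb E_QY_0=0$,
$$\mathsf R(Q)=R(d)+\tfrac12\theta_0^4\,\big(S(Q)+o(1)\big)\qquad(\theta_0\downarrow0).\tag{6}$$

With $\theta=\tanh(\lambda/2)$ we have $e^{-\lambda\rho(x,y)}=(1+\theta xy)/(1+\theta)$ for single letters. So the objective in (3) equals
$$F(\theta)-\lim_L\frac1L\mathbb E\log\mathbb E_Q\prod_t(1+\theta X_tY_t),$$
where $F(\theta)=(1-d)\log(1+\theta)+d\log(1-\theta)$.

The inner expectation is $1+\sum_{k\ge2}\theta^k\Pi_k(X)$. Each $\Pi_k$ has mean zero, and $\Pi_2=\sum_{s<t}X_sX_t\,\mathbb E_QY_sY_t$. The Taylor polynomial of degree four of the expected logarithm is therefore $-\frac12\theta^4\sum_{s<t}(\mathbb E_QY_sY_t)^2$. The remainder is $O(L\theta^5)$ by item 2 of Appendix A. Thus the objective is
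$$F(\theta)+\tfrac12\theta^4S(Q)+O(\theta^5).$$

Now $F(\theta_0)=R(d)$, and Pinsker's inequality gives $F(\theta)\le R(d)-\frac12(\theta-\theta_0)^2$. For small $\theta_0$, the objective is thus smaller at $\theta_0\pm\theta_0^{3/2}$ than at $\theta_0$. It is concave in $\lambda$, so its maximizer lies between these two points. This proves (6).

**Step 2: a local extremum.** Let $W_t$ be a stationary first-order chain on $\{\pm1\}$ with mean $b$ and second eigenvalue $r$. It is reversible, and $\mathbb E[W_{t\pm k}|W_t]=b+r^k(W_t-b)$. Conditioning on the middle variable gives
$$\Gamma(b,r):=\mathbb E\,W_tW_{t-1}W_{t-3}=b\big[1-(1-b^2)(1-r)(1-r^2)\big].$$
At $(b_0,r_0)=(\sqrt{5/96},-1/3)$ the transition probabilities are positive, because $|b_0(1-r_0)|+|r_0|<1$. At this point the gradient of $\Gamma$ vanishes, its Hessian is diagonal and positive definite, and $\Gamma=-10b_0/81<0$. Hence $\Gamma^2$ has a strict, positive local maximum there. Fix a small closed disc $\Omega$ of positive chains, centered at $(b_0,r_0)$, on which this maximum is unique.

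**Step 3: an invariant family.** Let $N\ge14$ be a multiple of $7$. Over $\mathbb F_2$,
$$h(z)=\frac{1+z^N}{1+z+z^3}$$
is a polynomial of degree $N-3$ with constant term $1$. For a sequence $Y$, put $W_t=\prod_{i:h_i=1}Y_{t-i}$. Then
$$W_tW_{t-1}W_{t-3}=Y_tY_{t-N}.$$
Let $Q_{b,r}$ be the chain that chooses $Y_t$ so that $W_t$ follows the chain of Step 2. It is a positive chain of order $M_0=N-2$.

Let $G$ be the group of two-sided sequences with $W\equiv1$. Its elements are $N$-periodic, and any $N-3$ consecutive letters extend to exactly one element. Coordinatewise multiplication by $g\in G$ preserves the transition rule of $Q_{b,r}$. A positive rule determines a unique two-sided law, so $Q_{b,r}$ is $G$-invariant.

Multiplying both $x$ and $y$ by $g$ preserves $P$ and $\rho$. Hence $\mu$ is also $G$-invariant. Two words of length $M_0+1$ with the same pair $(W_{t-1},W_t)$ differ by the restriction of an element of $G$. Consequently $Q_{b,r}^+$ is again of the form $Q_{b',r'}$.

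The group $G$ contains a sequence with $N-4$ consecutive letters $+1$ followed by $-1$. Its least period divides $N$ and exceeds $N/2$, so it equals $N$. Invariance under this sequence and its shifts gives $\mathbb EY_0=0$, and $\mathbb EY_0Y_t=0$ unless $N$ divides $t$. The remaining correlations are
$$\mathbb EY_0Y_{jN}=\mathbb E\prod_{i=1}^jW_{iN}W_{iN-1}W_{iN-3}.$$
For each $j$, this tends to $\Gamma^j$ as $N\to\infty$, uniformly on $\Omega$.

It is also bounded in absolute value by $(1-\epsilon)^j$, with $\epsilon>0$ independent of $N$. To see this, condition on all $W_t$ other than $W_N,\dots,W_{jN}$. These $j$ variables become independent, with means bounded away from $\pm1$. Therefore $S(Q_{b,r})\to\Gamma^2/(1-\Gamma^2)$ uniformly on $\Omega$.

Fix $N$ large, and then fix $d$ close enough to $\frac12$. By (6), the continuous function $\mathsf R(Q_{b,r})$ attains its maximum over $\Omega$ at an interior point $Q^\circ$, and $\varepsilon_0:=\mathsf R(Q^\circ)-R(d)>0$.

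**Step 4: $Q^\circ$ is a fixed point.** Let $q$, $\lambda$ and $\mu$ belong to $Q^\circ$. For small $|s|$, the rule $q_s=q+s(q^+-q)$ lies in our family, with parameters in $\Omega$. The function
$$s\mapsto-\lambda d-\Lambda\big(\lambda,\log(q_s/q)\big)$$
is at most the rate of $q_s$. It is therefore at most $\mathsf R(Q^\circ)$, with equality at $s=0$. So its derivative at $0$ vanishes. By Appendix A, that derivative is
$$-\sum_{u,a}\mu(ua)\frac{q^+(a|u)-q(a|u)}{q(a|u)}=-\sum_{u,a}\mu(u)\frac{(q^+(a|u)-q(a|u))^2}{q(a|u)}.$$
Hence $q^+=q$.

**Step 5: all large orders.** For $M\ge M_0^2$, put $k=\lfloor M/M_0\rfloor$. Then $kM_0\le M<k(M_0+1)$. Let $Q$ interleave $k$ independent copies of $Q^\circ$. This is a positive chain of order $M$.

Since the source is i.i.d., $Z$ and $J_L$ factor over the copies. So $\mathsf R(Q)=\mathsf R(Q^\circ)$, and the law $\mu$ of $Q$ interleaves $k$ independent copies of that of $Q^\circ$. The $M$ letters preceding any letter include exactly $M_0$ from its own copy. Therefore $Q^+=Q$. ∎

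## Appendix C - Proof of Theorem 2: Growth of the Range of Dependence

Below, $A$ denotes constants that depend only on $P,\rho,d,Q_0$, and $e^{\pm a}$ denotes a factor in $[e^{-a},e^a]$. Let $\pi$ be the law of the hidden chain $S_t$. Choose $p$ so that all its $p$-step transition probabilities are positive.

A *weight* is a positive function $f$ on finite words, with $f(\emptyset)=1$. Let $\kappa(f)$ be the least $C\ge1$ such that $f(a)=e^{\pm C}$ for all letters and $f(uw)=e^{\pm C}f(u)f(w)$ for all words. Define
$$\omega_k(f)=\sup\Big|\log\frac{f(uvw)f(u'vw')}{f(uvw')f(u'vw)}\Big| ,$$
where $|v|\ge k$ and $u,u',w,w'$ are arbitrary, possibly empty. Both $\kappa$ and $\omega_k$ are unchanged by $f\mapsto1/f$, and both are subadditive under products.

The following lemma controls summation through a channel. Its method is familiar from work on factors of Gibbs measures [20]. We need the explicit dependence on $C$.

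**Lemma 2.** *Let $\kappa(f)\le C$ and*
$$\tilde f(b)=\sum_{a:\,|a|=|b|}\varpi(a)F_b(a),\qquad F_b(a)=f(a)\prod_t\chi(b_t,a_t).$$
*Assume one of the following:*

*(i) $\varpi\equiv1$, $\chi\ge0$, and $\sum_a\chi(b,a)=e^{\pm C}$ for each letter $b$;*

*(ii) $\varpi=\pi$ and $\chi=e^{\pm C}$.*

*Then $\kappa(\tilde f)\le AC$, and for $k\ge p$ and odd $j\ge3$,*
$$\omega_{jk}(\tilde f)\le4j\,\omega_k(f)+AC\exp\{-(j-3)e^{-AC}\}.$$

*Proof.* In case (i), the bound on $\kappa$ is immediate. In case (ii), changing one letter of $a$ changes $F_b(a)$ by a factor $e^{\pm8C}$. We claim that, for $|b|=L$ and any endpoint values of positive probability,
$$\mathbb E\big[F_b(S_1^L)\mid S_0,S_{L+1}\big]=e^{\pm AC}\tilde f(b).\tag{7}$$
If $L\le2p$, then $F_b$ is constant up to $e^{\pm16pC}$. Otherwise, up to that factor, it is a function of $S_{p+1}^{L-p}$. By the choice of $p$, the conditional and unconditional laws of this stretch have a ratio bounded above and below. This proves (7). The bound on $\kappa(\tilde f)$ follows from (7), the Markov property, and $F_{bb'}=e^{\pm C}F_bF_{b'}$.

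For the second bound, split $v$ into $j$ pieces $v_1,\dots,v_j$ of length at least $k$. Split the summation word for $\tilde f(uvw)$ accordingly as $a_0a_1\cdots a_{j+1}$. Applying the definition of $\omega_k$ a total of $j$ times gives
$$f(a_0\cdots a_{j+1})=e^{\pm j\omega_k(f)}f(a_0a_1)\prod_{i=1}^j\frac{f(a_ia_{i+1})}{f(a_i)}.$$
Hence, for fixed $v$,
$$\tilde f(uvw)=e^{\pm j\omega_k(f)}\,\alpha_uT_1\cdots T_{j-1}\zeta_w .$$
Here $\alpha_u$ and $\zeta_w$ are nonzero nonnegative vectors, and
$$T_i(a,a')=\varpi(a'|a)\,F_{v_{i+1}}(a')\,\frac{f(aa')}{f(a)f(a')}.$$
The indices at position $i$ range over the blocks with $\varpi(a)F_{v_i}(a)>0$.

Each product $T_iT_{i+1}$ is within a factor $e^{\pm AC}$ of a positive function of its column index. In case (i) this already holds for $T_i$. In case (ii), (7) and $k\ge p$ give
$$T_iT_{i+1}(a,a'')=e^{\pm AC}\tilde f(v_{i+1})\,\pi(a'')F_{v_{i+2}}(a'').$$
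Thus $\Delta(T_iT_{i+1})\le AC$. Group the matrices into $(j-1)/2$ pairs, and apply (5) with $\tanh(x/4)\le1-e^{-x/2}$. ∎

**One iteration.** Let $Q$ be a positive chain with $\kappa(Q)\le C$ and $\omega_k(Q)\le\epsilon$, where $k\ge p$. Since $Q(y)\ge e^{-2C|y|}$ and $\mathsf R(Q)\ge0$, its maximizing slope satisfies $\lambda\le2C/(d-d_{\min})$. We apply Lemma 2 three times, each time with a constant at most $AC$.

1. Case (i), applied to $Q$, controls $Z$.
2. Case (ii), applied to $1/Z$ as a function of the hidden word, controls $g(y)=\mathbb E[e^{-\lambda\rho(X,y)}/Z(X)]$. On words of length $L$, the weight $f=Qg$ is the reproduction marginal of $J_L$.
3. Apply case (i) to $f$, with an extra letter $*$ and $\chi(b,a)=\mathbf 1\{b\in\{a,*\}\}$. Then $\mu(v)=\lim_t\tilde f(*^tv*^t)$, so $\omega_i(\mu)\le\omega_i(\tilde f)$ for all $i$.

Since $f$ sums to one on each length, we also have $\mu(v)=e^{\pm2\kappa(f)}f(v)$. Altogether, with $k'=j^3k$,
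$$\kappa(f),\,\kappa(\mu)\le AC,\qquad \delta:=\omega_{k'}(\mu)\le100j^3\Big(\epsilon+AC\exp\{-(j-3)e^{-AC}\}\Big).\tag{8}$$

Suppose that $k'\le M$. The probability $Q^+(y)$ is a product of conditional probabilities of $\mu$, with contexts truncated to $M$ letters. Two contexts that share their last $k'$ letters give conditional probabilities within a factor $e^{\pm\delta}$. Therefore
$$Q^+(y)=e^{\pm|y|\delta}\mu(y),\qquad \omega_{k'}(Q^+)\le2M\delta,\qquad \kappa(Q^+)\le\kappa(\mu)+4M\delta.\tag{9}$$
For the second bound, only the first $M$ letters of $w$ and of $w'$ contribute. The third follows from the first, because $Q^+(uw)/(Q^+(u)Q^+(w))$ depends only on the $M$ letters on each side of the cut.

**Induction.** Let $j$ be the least odd integer exceeding $e^{\sqrt{\log M}}$. Put
$$\eta=e^{-\sqrt j},\qquad N=\lceil c\log\log M\rceil,\qquad k_n=k_0j^{3n},$$
where $k_0$ is the larger of $p$ and the order of $Q_0$. Fix $A$ as in (8), let $A_1=\max\{A+1,\kappa(Q_0)\}$, and choose $c>0$ with $c\log A_1<\frac12$. For large $M$,
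$$AA_1^{N+1}\le\tfrac13\log j,\qquad k_N\le M,\qquad 400j^3\le M,\qquad M^{2N+3}\eta\le1 .$$

We claim that, for $n\le N$,
$$\kappa(Q_n)\le A_1^{n+1},\qquad\omega_{k_n}(Q_n)\le M^{2n}\eta .$$
This holds for $n=0$, since $\omega_{k_0}(Q_0)=0$. Suppose that it holds for some $n<N$. The last term in the parentheses in (8) is then at most $(\log j)\exp\{-(j-3)j^{-1/3}\}\le\eta$. So the value of $\delta$ at this step satisfies
$$\delta_n\le200j^3M^{2n}\eta\le\tfrac12M^{2n+1}\eta\le M^{-2}.$$
Now (9) gives the claim for $n+1$.

**Telescoping.** Keep $M$ fixed. Let $V$ attain $R_L(d)$, with reproduction marginal $\nu^*_L$. For $n<N$, let $f_n$ be the weight $f$ belonging to $Q_n$. Data processing and (2) give
$$\mathcal D(\nu_L^*\|f_n)\le\mathcal D(V\|J_L)\le\mathcal D(\nu_L^*\|Q_n)-L\big(\mathsf R(Q_n)-R(d)\big)+o(L).$$
By (9),
$$\mathcal D(\nu_L^*\|Q_{n+1})\le\mathcal D(\nu_L^*\|f_n)+LM^{-2}+2\kappa(f_n).$$
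Also $\mathcal D(\nu_L^*\|Q_0)\le L\log(1/q_{\min})$. Sum these inequalities, divide by $L$, and let $L\to\infty$. For $n\le N$ we obtain
$$\sum_{i<n}\big(\mathsf R(Q_i)-R(d)\big)\le\log(1/q_{\min})+1.$$
The terms are nonnegative by Lemma 1(a), because $\mathcal D(J_L\|P\times Q)$ is at least the mutual information under $J_L$. They are nonincreasing, for all $i$, by Lemma 1(c). The theorem follows. ∎

## Appendix D - Proof of Theorem 3: Selection with Restarts

In this appendix, $X=(X_1,\dots,X_m)$ denotes the source *blocks* of one segment, and $B=(B_1,\dots,B_m)$ with $B_j=(\sigma_j,U_j)$. Let $Q_n$ be the law of $B$ under $(q_n,\nu_n,\beta_n)$. Let $\lambda_n$, $Z_n$ and $J_n$ be its maximizing slope, normalizer and tilted joint law on one segment. Put $r_n=\ell\,\mathsf R_n$.

Lemma 1 with order zero gives
$$\mathbb E_{J_n}\rho\le\ell d,\qquad r_n=\mathcal D(J_n\|P\times Q_n)=-\lambda_n\ell d-\mathbb E\log Z_n .$$
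It also shows that the counts at iteration $n+1$ converge to their expectations under $J_n$. In particular, all parameters stay positive. By (2), every $V$ with source marginal $P$ satisfies
$$\mathcal D(V\|J_n)=\mathcal D(V\|P\times Q_n)-r_n+\lambda_n(\mathbb E_V\rho-\ell d).\tag{10}$$

Fix $n\ge1$. Write $J=J_{n-1}$, $\gamma=\gamma_n$ and $D=\mathcal D(J\|P\times Q_n)$. Entropies and expectations without a subscript refer to $J$.

**Step 1: near monotonicity.** The ML law $\hat Q$ minimizes $\mathcal D(J\|P\times Q)$ over all parameters. Smoothing reduces each of at most $2m$ factors by no more than the factor $1-\gamma$, so $Q_n\ge(1-\gamma)^{2m}\hat Q$. Using (10) with $V=J$ for the first inequality, we get
$$r_n\le D\le \mathcal D(J\|P\times\hat Q)+4m\gamma\le r_{n-1}+\frac1{2n^2}.\tag{11}$$
Since $\sum_n1/(2n^2)<1$, part (i) follows. Comparing $\hat Q$ instead with uniform $q,\nu$ and $\beta=\frac12$ gives
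$$r_1\le\ell\log|\mathcal Y|+(m-1)\log2+\tfrac12\le\ell\log(2|\mathcal Y|).\tag{12}$$

**Step 2: the cost of a cut.** Define
$$a_j=\mathbb E[-\log\nu_n(U_j)],\qquad c_1=a_1,\qquad c_j=\mathbb E[-\log Q_n(B_j|U_{j-1})]\quad(j\ge2).$$
Then $D=\sum_jc_j-H(B|X)$, and $c_j\ge H(U_j|U_{j-1})$ for $j\ge2$. Because of the term $\bar\nu$, the law $\nu_n$ is at least $\gamma/(2m)$ times the law of $U_j$. Hence $a_j\le H(U_j)+\log(2m/\gamma)$. For $1\le k<m$, it follows that
$$\begin{aligned}
&H(B_{\le k}|X_{\le k})+H(B_{>k}|X_{>k})-H(B|X)\\
&\qquad=I(B_{\le k},X_{\le k};B_{>k},X_{>k})-I(X_{\le k};X_{>k})\\
&\qquad\ge I(U_k;U_{k+1})-\mathcal E_\ell\\
&\qquad\ge a_{k+1}-c_{k+1}-\log(2m/\gamma)-\mathcal E_\ell .
\end{aligned}\tag{13}$$

**Step 3: inserting an optimal block.** Let $V^*$ attain $R_M(d)$, with reproduction marginal $\nu^*$. Put $\Phi_n=\mathcal D(\nu^*\|\nu_n)$. For $1\le i\le m$, define a joint law $V_i$ as follows. Draw $X\sim P$. Then draw, independently given $X$,
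$$B_{<i}\sim J(\cdot|X_{<i}),\qquad U_i\sim V^*(\cdot|X_i),\qquad B_{>i}\sim J(\cdot|X_{>i}).$$
Set $\sigma_i=1$, and if $i<m$ overwrite $\sigma_{i+1}$ by $1$.

Every block other than the $i$th keeps its expected distortion. Therefore
$$\frac1m\sum_i\mathbb E_{V_i}\rho\le\Big(1-\frac1m\Big)\ell d+Md=\ell d.\tag{14}$$

Put $a_{m+1}=0$. Since $\beta_n\ge\gamma$,
$$\mathbb E_{V_i}[-\log Q_n(B)]\le\sum_{j\ne i,i+1}c_j+a_{i+1}+H(\nu^*)+\Phi_n+2\log\frac1\gamma .$$
Overwriting one flag loses at most $\log2$ of entropy, so
$$H_{V_i}(B|X)\ge H(B_{<i}|X_{<i})+H(B_{>i}|X_{>i})+H(\nu^*)-MR_M(d)-\log2 .$$
The difference of the two left sides is $\mathcal D(V_i\|P\times Q_n)$.

Now sum over $i$. The terms involving $a$ and $c$ total
$$(m-1)\sum_jc_j+\sum_{k=1}^{m-1}(a_{k+1}-c_{k+1}).$$
The left and right conditional entropies total $\sum_{k=1}^{m-1}\big[H(B_{\le k}|X_{\le k})+H(B_{>k}|X_{>k})\big]$. After applying (13), the differences $a_{k+1}-c_{k+1}$ cancel. We obtain
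$$\frac1m\sum_i\mathcal D(V_i\|P\times Q_n)\le\Big(1-\frac1m\Big)D+MR_M(d)+\Phi_n+\mathcal E_\ell+\log\frac{4m}{\gamma^3}.\tag{15}$$

**Step 4: the effect of selection.** The estimate $\hat\nu$ at iteration $n+1$ is $\sum_jJ_n(\sigma_j=1,U_j=\cdot)$, divided by its total mass. That mass is at most $m$. Hence $J_n(\sigma_i=1,U_i=u)\le2m\,\nu_{n+1}(u)$ for all $i$ and $u$. Data processing onto $B_i$ gives
$$\mathcal D(V_i\|J_n)\ge\Phi_{n+1}-\log(2m).$$
Average (10) over $V=V_1,\dots,V_m$, and use (11), (14) and (15). This yields
$$r_n+\Phi_{n+1}\le\Big(1-\frac1m\Big)r_{n-1}+\Phi_n+MR_M(d)+\mathcal E_\ell+\frac12+\log\frac{8m^2}{\gamma_n^3}.\tag{16}$$

**Step 5: summation.** Sum (16) over $2\le n\le\ell+1$. In this range $1/\gamma_n\le18\ell^3$, so the last logarithm is at most $11\log\ell+10.76$. Dropping the nonnegative terms $r_{\ell+1}$ and $\Phi_{\ell+2}$ gives
$$\frac1\ell\sum_{n=1}^{\ell}\frac{r_n}m\le MR_M(d)+\mathcal E_\ell+11\log\ell+11.26+\frac{r_1+\Phi_2}\ell .$$
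The uniform term in $\nu_2$ gives $\Phi_2\le M\log|\mathcal Y|+\log(64m)$. With (12) and $m\ge2$, the last fraction is at most $2\log|\mathcal Y|+3.13$.

Since $r_n/m=M\mathsf R_n$, some $n\le\ell$ satisfies
$$\mathsf R_n\le R_M(d)+\frac{\mathcal E_\ell+11\log\ell+2\log|\mathcal Y|+14.4}M .$$
By part (i), every later rate exceeds this one by at most $1/\ell\le1/(2M)$. This proves (ii). ∎
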